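# Optimal deterministic rates for split hierarchical optimization problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The split hierarchical optimization problem asks for a common solution of two convex minimization problems, posed over fixed point sets of cutters and linked by a linear operator. We determine its dimension-free worst-case rates for deterministic methods with $n$ oracle calls, when the objectives are Lipschitz and a solution lies in a known ball. The error of a point is the largest of its two objective gaps and two fixed point residuals. One hierarchical problem admits the rate $n^{-1/2}$. For two, we prove that no method returning a single point has a uniform rate, and that the optimal rate for the best iterate is $n^{-2/5}$. Both lower bounds hold already for averages of two metric projections. These results are cases of one formula, sharp up to factors depending only on $m$, which covers $m\ge2$ linked problems, lists of $L\le n$ returned points, and a known common error bound.

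## 1. INTRODUCTION

A hierarchical optimization problem has the form

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in\mathrm{Fix}(T),\end{array}\tag{1.1}$$

where $f$ is a convex function and $T$ is a cutter on a real Hilbert space. Let $f^*$ be its optimal value. If $f$ is Lipschitz and a solution lies in a known ball, then $n$ steps of Polyak's switching subgradient scheme [17] produce a point with

$$f(x)-f^*\le O(n^{-1/2}),\qquad \|x-Tx\|\le O(n^{-1/2}).$$

No regularity of $T$ is needed, and the order is optimal [11]. Such one-sided guarantees are also standard in simple bilevel optimization. There, Zhang, Chen, Xu and Zhang [19] obtained nearly optimal bounds and showed that zero-respecting methods cannot control $|f(x)-f^*|$. Rates under error bounds can be found in [4].

Split problems go back to the feasibility model of Censor and Elfving [6], the CQ method of Byrne [5], and the fixed point model of Censor and Segal [7]. Following [1], Nimana and Petrot [14] joined the two subjects in the *split hierarchical optimization problem* (**SHOP**): find

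$$x^*\in\arg\min_{\mathrm{Fix}(T)}f\quad\text{such that}\quad Ax^*\in\arg\min_{\mathrm{Ran}(A)\cap\mathrm{Fix}(S)}g .$$

A version with several agents appears in [15]. The theorem of [14] gives weak convergence of a subgradient method, without a rate. Among its hypotheses are bounded iterates, the relation $\|x_{k+1}-x_k\|=o(\alpha_k)$ for the step sizes $\alpha_k$, and the requirement that $f\circ T$ and $g\circ S\circ A$ never fall below the two optimal values.

We ask how fast SHOP can be solved by any method, with or without a requirement of the last kind. Adding the objectives does not reduce the question to (1.1). At an almost feasible point one objective gap can be negative, and in the sum it can conceal a large positive value of the other.

We answer the question for $m\ge2$ linked problems with Lipschitz objectives and a common solution in a known ball. Suppose that they satisfy an error bound with a known modulus $\omega$, where a constant $\omega$ means that no error bound is assumed. Consider deterministic methods that make $n$ oracle calls and return $L\le n$ points, and judge each method by its best returned point. We prove that the optimal dimension-free worst-case error is, up to factors depending only on $m$,

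$$\rho(n,L):=w_n\,L^{-\frac1{m-1}}+w_n^{\frac{m-1}{m+3}}\,n^{-\frac2{m+3}},\qquad w_n:=\omega(n^{-1/2}).\tag{1.2}$$

The upper bound is Theorem 3.2 and the lower bound is Theorem 4.1. For SHOP itself, where $m=2$, they give the following orders.

| Error bound | One point ($L=1$) | Best iterate ($L=n$) |
|---|---|---|
| none | $1$ | $n^{-2/5}$ |
| Hölder, exponent $\alpha\in(0,1)$ | $n^{-\alpha/2}$ | $n^{-(4+\alpha)/10}$ |
| linear | $n^{-1/2}$ | $n^{-1/2}$ |

Without an error bound, the best-iterate exponent is $2/(m+3)$ for $m\le5$ and $1/(m-1)$ for $m\ge5$.

Our algorithm searches for the unknown vector of optimal values in $\mathbb R^m$. It is therefore related to the approximation of Pareto sets [16], convex functions [18] and convex bodies [8]. One subgradient run for each point of a grid of values would give only $n^{-1/3}$ when $m=2$. To do better, we let many grid points share a few subgradient sequences through convex combinations. The difficulty is that a convex combination of almost fixed points of a cutter need not be almost fixed. Each combination must be tested, and failed tests change the convex set being searched. We control this process with Macbeath regions [9, 10], adapting covering estimates of the type found in [2, 3] to a set that shrinks adversarially.

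The lower bounds use the resisting oracle technique of [11]. They build on the idea in [19] of hiding an optimal value behind a chain of constraints.

## 2. MATHEMATICAL PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Mathematical preliminaries

Let $\mathcal H$ be a real Hilbert space and $B$ its closed unit ball. An operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x$ and all $z\in\mathrm{Fix}(T)$. This implies $\|x-Tx\|\le\|x-z\|$. We call $T$ *demiclosed* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

Throughout, $m\ge2$, and $c,C$ denote positive constants that depend only on $m$ and may change from line to line. Inequalities in $\mathbb R^m$ are coordinatewise, and $\mathbf 1$ is the vector of ones.

We use the following standard estimate for subgradient steps.

**Proposition 2.1.** *Let $\eta>0$ and let $q\ge\eta^{-2}$ be an integer. If $x_1=0$ and $x_{t+1}=\mathrm{proj}_B(x_t-\eta a_t)$ with $\|a_t\|\le1$, then*

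$$\sum_{t=1}^q\langle a_t,x_t-x\rangle\le q\eta,\qquad\forall x\in B.$$

*Proof.* Sum the inequalities $2\eta\langle a_t,x_t-x\rangle\le\|x_t-x\|^2-\|x_{t+1}-x\|^2+\eta^2$ and use $1\le q\eta^2$. □

The next statement combines the existence of self-concordant barriers [13, Theorem 2.5.1] with their basic properties [12, Sections 4.1 and 4.2].

**Proposition 2.2.** *There is a number $\nu$, depending only on $m$, with the following property. Every convex body $K\subset\mathbb R^m$ admits a $C^3$ function $\Phi$ on $\mathrm{int}K$, with positive definite Hessian, such that for every $y\in\mathrm{int}K$:*

(i) *$y+e\in K$ whenever $\langle\nabla^2\Phi(y)e,e\rangle\le1$;*

(ii) *$\langle\nabla\Phi(y),y'-y\rangle\le\nu$ for all $y'\in K$.*

An *upper set* is a nonempty closed convex set $U\subset\mathbb R^m_+$ with $U+\mathbb R^m_+=U$. For $u\in U$, put

$$M_U(u):=(U-u)\cap(u-U),\qquad V_U(u):=\mathrm{vol}\,M_U(u),\qquad \tau_U(u):=\max\{t:u-t\mathbf 1\in U\}.$$

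The set $M_U(u)$ is convex and symmetric, and $u+M_U(u)$ is the *Macbeath region* of $u$. The depth $\tau_U$ is concave and nonnegative on $U$, and

$$[-\tau_U(u),\tau_U(u)]^m\subset M_U(u)\subset\prod_{i=1}^m[-u_i,u_i].\tag{2.1}$$

The following facts are classical, see [9]. We include the short proofs.

**Proposition 2.3.** *Let $U$ be an upper set and $u,u'\in U$.*

(i) *If $y\in u+\frac34M_U(u)$, then $\frac14\tau_U(u)\le\tau_U(y)\le2\tau_U(u)$ and $V_U(y)\le2^mV_U(u)$.*

(ii) *If $0<\lambda<1$ and $u+\lambda M_U(u)$ meets $u'+\lambda M_U(u')$, then $u'\in u+\frac{2\lambda}{1-\lambda}M_U(u)$.*

*Proof.* (i) We have $y=\frac14u+\frac34y'$ and $u=\frac12y+\frac12y''$ for some $y',y''\in U$. Concavity gives the bounds on the depth. The second identity also gives $\frac12M_U(y)\subset M_U(u)$.

(ii) Write $e:=u'-u=\lambda a-\lambda b$ with $a\in M_U(u)$ and $b\in M_U(u')$. The convex set $U-u$ contains $0$, $\pm a$ and $e\pm b$. Hence $2\lambda(U-u)$ contains both

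$$(1+\lambda)e=\lambda a+\lambda(e-b)\quad\text{and}\quad-(1-\lambda)e=-\lambda a+\lambda(e+b).$$

Thus $\pm e\in\frac{2\lambda}{1-\lambda}(U-u)$. □

### 2.2. Problem formulation

**Problem 2.1.** *For $i=1,\dots,m$, let $\mathcal H_i$ be a real Hilbert space, $A_i:\mathcal H\to\mathcal H_i$ a bounded linear operator, $T_i$ a cutter on $\mathcal H_i$, and $f_i:\mathcal H_i\to\mathbb R$ a convex function. Find $x^*\in\mathcal H$ such that*

$$A_ix^*\in\arg\min_{\mathrm{Ran}(A_i)\cap\mathrm{Fix}(T_i)}f_i,\qquad i=1,\dots,m.$$

SHOP is the case $m=2$, $A_1=I$. We write $\Gamma$ for the solution set, $f_i^*$ for the optimal values, and $\Omega:=\bigcap_iA_i^{-1}(\mathrm{Fix}(T_i))$. The following normalization is in force throughout.

**Assumption 2.1.** *Every $f_i$ is $1$-Lipschitz, $\|A_i\|\le1$ for every $i$, and $\Gamma\cap B\ne\emptyset$.*

Put $F_i(x):=f_i(A_ix)$, $F:=(F_1,\dots,F_m)$ and $r_i(x):=\|A_ix-T_iA_ix\|$. The *error* of $x$ is

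$$\mathrm{err}(x):=\max_{1\le i\le m}\max\{F_i(x)-f_i^*,\ r_i(x)\}.$$

If the $T_i$ are demiclosed and $\mathrm{err}(x_k)\to0$, then every weak sequential cluster point of $\{x_k\}$ lies in $\Gamma$, by weak lower semicontinuity of the $F_i$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(1)=2$. The main examples are $\omega(t)=2t^\alpha$ with $0\le\alpha\le1$. We consider two conditions on the $i$-th problem, each required for all $x\in B$ and $t>0$ with $r_i(x)\le t$:

$$\mathrm{dist}\big(A_ix,\ \mathrm{Ran}(A_i)\cap\mathrm{Fix}(T_i)\big)\le\omega(t),\tag{E}$$

$$F_i(x)\ge f_i^*-\omega(t).\tag{V}$$

The error bound (E) implies the value bound (V). Our upper bounds need only (V), while our worst-case examples satisfy (E).

**Example 2.1.** (i) For $\omega\equiv2$, both conditions follow from Assumption 2.1. This is the case in which no regularity is assumed.

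(ii) Assumption 3.4 of [14] says that $f_i(T_iA_ix)\ge f_i^*$ for all $x$. It gives $F_i(x)\ge f_i^*-r_i(x)$, and hence (V) with $\omega(t)=2t$.

An *oracle call* at $x$ returns, for every $i$, the point $T_iA_ix$, the value $F_i(x)$, and a subgradient $\xi_i\in\partial f_i(A_ix)$. The selection of subgradients is part of the instance.

An *$(n,L)$-method* knows the spaces, the operators $A_i$ and the modulus $\omega$. It makes at most $n$ calls, each determined by the earlier answers, and then deterministically returns a nonempty list of at most $L$ points. Other computations are not counted. A bound for the best of $n$ iterates corresponds to $L=n$. Since the $f_i^*$ are unknown, a method need not know which of its points is best.

## 3. A SUBGRADIENT-COVERING ALGORITHM AND ITS CONVERGENCE RESULTS

A call at $x$ provides the following affine functions of $(x',u)\in\mathcal H\times\mathbb R^m$, which we call *cuts*:

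$$\ell(x',u)=F_i(x)+\langle A_i^*\xi_i,x'-x\rangle-u_i,\tag{3.1}$$

$$\ell(x',u)=\frac{\langle A_ix-T_iA_ix,\ A_ix'-T_iA_ix\rangle}{r_i(x)}\qquad\text{if }r_i(x)>0.\tag{3.2}$$

Their values at $(x,u)$ are $F_i(x)-u_i$ and $r_i(x)$, respectively. Every cut is nonincreasing in $u$, and its gradient $\nabla_x\ell$ in the first variable has norm at most $1$. By the subgradient and cutter inequalities,

$$\ell(x',u)\le0\qquad\text{whenever }x'\in\Omega\text{ and }F(x')\le u.\tag{3.3}$$

The algorithm below searches for value vectors in a cube $[0,w]^m$ with tolerance $\varepsilon$. It maintains an upper set $U$ of values not yet excluded, a set $D$ of values already covered, and a set of *accepted* vectors. We use two terms:

- A vector $y$ is *served* if $y'\le y$ for some accepted $y'$.
- A vector $u$ is *pending* if $u\in(U\cap[0,2w]^m)\setminus D$ and $\tau_U(u)\ge\varepsilon$.

**Algorithm 3.1 (Subgradient-Covering Method).**

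**Initialization:** Given $0<\varepsilon\le w$, put $q:=\lceil\varepsilon^{-2}\rceil$, $U:=\mathbb R^m_+$, $D:=\emptyset$ and $v:=(4w)^m$. The list and the set of accepted vectors are empty.

**Step 1:** If $v<\varepsilon^m$, return the list and stop. If no pending $u$ has $V_U(u)\ge v$, halve $v$ and repeat Step 1. Otherwise choose such a $u$, put $M:=M_U(u)$, and begin a *trial* at $u$.

**Step 2:** Choose $b_1,\dots,b_m\in M$ maximizing $|\det(b_1,\dots,b_m)|$. Let $y_1,\dots,y_{2m}$ be the points $u\pm\frac12b_i$, and put $z_1=\dots=z_{2m}:=0\in\mathcal H$. Let the *mesh* $h$ be the largest number of the form $2^k\varepsilon/(4m)$, $k=0,1,\dots$, with $h\le\tau_U(u)/(4m)$. The *targets* of the trial are the points of

$$h\mathbb Z^m\cap\Big(u+\tfrac1{2m}M\Big).$$

**Step 3:** If all targets are served, the trial *succeeds*: put $D:=D\cup(u+\frac1{4m}M)$ and go to Step 1. Otherwise write an unserved target as a convex combination $y=\sum_j\lambda_jy_j$, and call the oracle at $x:=\sum_j\lambda_jz_j$. If

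$$F(x)\le y+\varepsilon\mathbf 1\quad\text{and}\quad\max_ir_i(x)\le\varepsilon,\tag{3.4}$$

accept $y$, add $x$ to the list, and repeat Step 3.

**Step 4:** If (3.4) fails, choose a cut with $\ell(x,y)>\varepsilon$ and an index $j$ with $\ell(z_j,y_j)>\varepsilon$. Update

$$z_j:=\mathrm{proj}_B(z_j-\varepsilon\nabla_x\ell).$$

If $z_j$ has been updated fewer than $q$ times in this trial, go to Step 3. Otherwise the trial *fails*. With $\ell_1,\dots,\ell_q$ the cuts used for $z_j$ in this trial, put

$$\Lambda(u'):=\min_{x'\in B}\sum_{t=1}^q\ell_t(x',u'),\qquad U:=U\cap\{\Lambda\le0\},$$

and go to Step 1.

**Remark 3.1.** The steps are well defined. By (2.1), $M$ is a convex body. By Cramer's rule and maximality of the determinant, every point of $M$ has coordinates in $[-1,1]$ in the basis $b_1,\dots,b_m$. Hence $u+\frac1{2m}M\subset\mathrm{conv}\{y_1,\dots,y_{2m}\}$. The index $j$ in Step 4 exists because $\ell$ is affine and $(x,y)=\sum_j\lambda_j(z_j,y_j)$.

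The first lemma describes what the two outcomes of a trial achieve.

**Lemma 3.1.** *The following statements hold throughout the run.*

(i) *$U$ is an upper set. It contains every $u'\in\mathbb R^m_+$ such that $u'\ge F(x^\circ)$ for some $x^\circ\in B\cap\Omega$.*

(ii) *When a trial fails at the index $j$, the function $\Lambda$ is affine and $\Lambda(y_j)>0$.*

(iii) *Every point of $D$ is served.*

*Proof.* A sum of cuts has the form $\langle a,x'\rangle+\beta-\langle\gamma,u'\rangle$ with $\gamma\ge0$. Thus $\Lambda(u')=-\|a\|+\beta-\langle\gamma,u'\rangle$ is affine and nonincreasing. Together with (3.3), this proves (i).

Let $z_j^t$ be the value of $z_j$ just before its $t$-th update. By Proposition 2.1, every $x'\in B$ satisfies

$$\sum_{t=1}^q\ell_t(x',y_j)=\sum_{t=1}^q\ell_t(z_j^t,y_j)-\sum_{t=1}^q\langle\nabla_x\ell_t,z_j^t-x'\rangle\ge\sum_{t=1}^q\big(\ell_t(z_j^t,y_j)-\varepsilon\big)>0 .$$

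This proves (ii).

For (iii), consider a successful trial and a point $y'\in u+\frac1{4m}M$. Round each coordinate of $y'$ down to a multiple of $h$. By (2.1), $[-h,h]^m\subset\frac1{4m}M$, so the rounded point is a target. It is served, and therefore so is $y'$. □

To count the trials, we need to know that deep points with small Macbeath regions occupy little volume. The second bound below is of the type proved by Bárány and Larman [3]. The first plays the role of the polarity estimate in [2]. Both follow from a change of variables.

**Lemma 3.2.** *Let $U$ be an upper set, let $w,\sigma,v>0$, and put*

$$G:=\{y\in U\cap[0,4w]^m:\ \tau_U(y)\ge\sigma,\ V_U(y)\le v\}.$$

*Then*

$$\mathrm{vol}\,G\le Cv\min\Big\{\frac v{\sigma^m},\ \Big(\frac{w^m}v\Big)^{\frac{m-1}{m+1}}\Big\}.$$

*Proof.* We may assume $G\neq\emptyset$. Put $K:=U\cap[0,8w]^m$. By (2.1), $y+[-\sigma,\sigma]^m\subset K$ for every $y\in G$, so $K$ is a convex body. Let $\Phi$ be given by Proposition 2.2.

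Fix $y\in G$. Part (ii) of that proposition gives $\nabla\Phi(y)\in[-\nu/\sigma,\nu/\sigma]^m$. By part (i), the symmetric ellipsoid $\{e:\langle\nabla^2\Phi(y)e,e\rangle\le1\}$ lies in $M_U(y)$. Its volume is therefore at most $v$, whence $\det\nabla^2\Phi(y)\ge c/v^2$. Since $\nabla\Phi$ is injective,

$$\frac c{v^2}\,\mathrm{vol}\,G\le\int_G\det\nabla^2\Phi=\mathrm{vol}\,\nabla\Phi(G)\le\Big(\frac{2\nu}\sigma\Big)^m.$$

This is the first bound.

Now let $s>0$. Each line parallel to $\mathbf 1$ meets $\{y\in U:\tau_U(y)<s\}$ in a segment of length at most $s\sqrt m$. Hence the points of $G$ of depth less than $s$ have volume at most $Cw^{m-1}s$. Applying the first bound, with $s$ in place of $\sigma$, to the remaining points gives

$$\mathrm{vol}\,G\le C\big(w^{m-1}s+v^2s^{-m}\big).$$

The choice $s^{m+1}=v^2/w^{m-1}$ gives the second bound. □

**Lemma 3.3.** *Algorithm 3.1 performs at most $C(w/\varepsilon)^{(m-1)/2}$ trials and accepts at most $C(w/\varepsilon)^{m-1}$ vectors.*

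*Proof.* Call the period in which $v$ has a fixed value a *phase*, and let $U_0$ be the set $U$ at its beginning. The set of pending vectors can only decrease with time. Every vector $u$ that is pending during the phase satisfies $V_{U_0}(u)<2v$. This follows from (2.1) in the first phase, and from Step 1 in later phases.

Put

$$G:=\{y\in U_0\cap[0,4w]^m:\ \tau_{U_0}(y)\ge\varepsilon/4,\ V_{U_0}(y)\le2^{m+1}v\}.$$

Each trial of the phase has $M\subset M_{U_0}(u)$ and $\tau_{U_0}(u)\ge\varepsilon$. By (2.1) and Proposition 2.3(i),

$$u+\tfrac34M\subset G,\qquad \mathrm{vol}\,M\ge v.\tag{3.5}$$

*Successful trials.* Let $\lambda:=1/(8m+1)$, so that $2\lambda/(1-\lambda)=1/(4m)$. We claim that the sets $u+\lambda M$ of successful trials are pairwise disjoint. Suppose that a successful trial has data $(u,M,U)$ and a later trial has data $(u',M')$. Since the upper sets decrease, $M'\subset M_U(u')$. If $u+\lambda M$ met $u'+\lambda M'$, Proposition 2.3(ii) would give $u'\in u+\frac1{4m}M$. This set has already been added to $D$, so $u'$ would not be pending. The claim follows. By (3.5), the phase has at most $C\,\mathrm{vol}\,G/v$ successful trials.

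*Failed trials.* If a trial fails at the index $j$, consider

$$\big(y_j+\tfrac14M\big)\cap\{\Lambda>0\}\ \subset\ u+\tfrac34M.$$

By Lemma 3.1(ii) and the symmetry of $M$, this set has volume at least $4^{-m}v/2$. It lies in $U$ before the update and is disjoint from $U$ afterwards. These subsets of $G$ are therefore pairwise disjoint, and the phase has at most $C\,\mathrm{vol}\,G/v$ failed trials.

By Lemma 3.2, the number of trials in the phase is at most

$$C\min\Big\{\frac v{\varepsilon^m},\ \Big(\frac{w^m}v\Big)^{\frac{m-1}{m+1}}\Big\}.$$

Both terms equal $(w/\varepsilon)^{(m-1)/2}$ at $v_0:=\varepsilon^{(m+1)/2}w^{(m-1)/2}$. We use the first term for the phases with $v\le v_0$ and the second for those with $v>v_0$. Summing the two geometric series proves the first assertion.

*Accepted vectors.* Fix a mesh $h$ and a line parallel to $\mathbf 1$. Let $y$ be the first vector on this line accepted in a trial with mesh $h$. At that time, Proposition 2.3(i) and the definition of $h$ give

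$$\tau_U(y)\le2\tau_U(u)<16mh.$$

A vector accepted later on the same line, with the same mesh, was unserved when it was tested. It therefore equals $y-kh\mathbf 1$ for an integer $k\ge1$. It also lies in the earlier set $U$, so $k<16m$. No vector is accepted twice. Thus each line carries at most $16m$ accepted vectors of mesh $h$.

All targets lie in $[0,4w]^m$, and $h\le w$. The points of $h\mathbb Z^m\cap[0,4w]^m$ lie on at most $C(w/h)^{m-1}$ lines parallel to $\mathbf 1$. Summing over $h=2^k\varepsilon/(4m)$ proves the second assertion. □

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 3.1 stops after at most*

$$C\Big(\lceil\varepsilon^{-2}\rceil(w/\varepsilon)^{\frac{m-1}2}+(w/\varepsilon)^{m-1}\Big)$$

*calls and returns at most $C(w/\varepsilon)^{m-1}$ points. For every $x^\circ\in B\cap\Omega$ with $F(x^\circ)\in[0,w]^m$, some returned point $x$ satisfies*

$$F(x)\le F(x^\circ)+2\varepsilon\mathbf 1\quad\text{and}\quad\max_ir_i(x)\le\varepsilon.$$

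*Proof.* Every call leads either to an acceptance or to an update of some $z_j$. A trial has finitely many targets and at most $2mq$ updates, so it ends. The counts now follow from Lemma 3.3.

The last completed phase has $v<2\varepsilon^m$, while every pending vector has $V_U\ge(2\varepsilon)^m$ by (2.1). Hence nothing is pending at termination.

Put $\bar u:=F(x^\circ)+\varepsilon\mathbf 1\in[0,2w]^m$. By Lemma 3.1(i), $\bar u\in U$ and $\tau_U(\bar u)\ge\varepsilon$ at all times. Therefore $\bar u\in D$ at termination. By Lemma 3.1(iii), some accepted $y$ satisfies $y\le\bar u$, and (3.4) gives the conclusion. □

It remains to locate the cube. For this we use the switching scheme of [17].

**Lemma 3.4.** *Let $q$ be a positive integer and $\eta:=q^{-1/2}$.*

(i) *If the $i$-th problem satisfies* (V), *then $q$ calls yield a number $l_i$ with $l_i\le f_i^*\le l_i+\eta+\omega(\eta)$.*

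(ii) *If the first $m-1$ problems satisfy* (V), *then $mq$ calls suffice to select a called point with error at most $2\eta+\omega(\eta)$.*

*Proof.* Fix $i$ and levels $y_j\in[f_j^*,+\infty]$ for $j\ne i$. Say that $x$ *passes* if $r_j(x)\le\eta$ for all $j$ and $F_j(x)\le y_j+\eta$ for all $j\neq i$. Run the iteration of Proposition 2.1. If $x_t$ does not pass, let $a_t$ be the gradient of a cut corresponding to a violated inequality. If it passes, let $a_t:=A_i^*\xi_i$.

Take $x^*\in\Gamma\cap B$. We have $\langle a_t,x_t-x^*\rangle>\eta$ unless $x_t$ passes and $F_i(x_t)\le f_i^*+\eta$. By Proposition 2.1, the latter happens for some $t\le q$. Hence the passing iterate $x$ with the least value of $F_i$ satisfies $F_i(x)\le f_i^*+\eta$.

For (i), take all levels infinite and put $l_i:=F_i(x)-\eta$. Condition (V) gives the upper bound on $f_i^*$. For (ii), compute $l_1,\dots,l_{m-1}$, and run the procedure once more with $i=m$ and $y_j:=l_j+\eta+\omega(\eta)$. □

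**Theorem 3.2.** *Let $1\le L\le n$ and let $\omega$ be a modulus. There is an $(n,L)$-method, returning only called points, with the following property. If Assumption 2.1 holds and all $m$ problems satisfy* (V), *then some returned point $x$ satisfies*

$$\mathrm{err}(x)\le C\rho(n,L).$$

*Proof.* Note that $\mathrm{err}(0)\le1$ and $\rho(n,L)\ge n^{-1/2}$. So if $n<2m$, it suffices to call and return $0$.

Otherwise put $\eta:=\lfloor n/(2m)\rfloor^{-1/2}$ and $w:=\eta+\omega(\eta)$. Then $n^{-1/2}\le\eta\le\min\{1,2\sqrt{m/n}\}$, and the properties of a modulus give

$$w\le\tfrac32\omega(\eta)\le\min\{3,\ 3\sqrt m\,w_n\}.$$

Let $\varepsilon:=\kappa\rho(n,L)$, where $\kappa$ depends only on $m$ and is chosen below. If $\varepsilon>w$, Lemma 3.4(ii) gives a single point with error at most $2w<2\varepsilon$.

If $\varepsilon\le w$, use at most $n/2$ calls to obtain $l_1,\dots,l_m$ from Lemma 3.4(i). After subtracting $l_i$ from $f_i$, the vector of optimal values lies in $[0,w]^m$. By Theorem 3.1 with $x^\circ\in\Gamma\cap B$, Algorithm 3.1 returns a point with error at most $2\varepsilon$. Since $\varepsilon\le3$, we have $\lceil\varepsilon^{-2}\rceil\le10\varepsilon^{-2}$, and (1.2) gives

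$$(w/\varepsilon)^{m-1}\le C\kappa^{-(m-1)}L,\qquad \lceil\varepsilon^{-2}\rceil(w/\varepsilon)^{\frac{m-1}2}\le C\kappa^{-\frac{m+3}2}n.$$

For $\kappa$ large enough, the algorithm makes at most $n/2$ calls and returns at most $L$ points. □

**Remark 3.2.** (i) Concatenating the runs with $n=L=1,2,4,\dots$ gives one infinite sequence $\{x_k\}\subset B$ with $\min_{k\le n}\mathrm{err}(x_k)\le C\rho(n,n)$ for every $n$. For SHOP this gives the bound $Cn^{-2/5}$ under Assumption 2.1 alone.

(ii) If Assumption 3.4 of [14] also holds, then Example 2.1(ii) gives the rate $n^{-1/2}$ with a single returned point.

## 4. WORST-CASE EXAMPLES

We now show that both terms of (1.2) are necessary. Let $\mathcal H=\mathcal H_i=\ell_2$ and $A_i=I$. Decompose $\mathcal H=\mathbb R^m\oplus\mathcal H'\oplus\mathcal H''$, with $\mathcal H'$ and $\mathcal H''$ infinite dimensional, and write $x=(u,s,z)$.

Fix an $(n,L)$-method with $L\le n$. We let it finish by calling the oracle at its returned points, and we discard repeated calls. It then calls distinct points $x_t=(u^t,s^t,z^t)$, $t=1,\dots,N$, where $N\le2n$. Put

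$$\delta:=\frac1{\sqrt{8n}},\qquad w:=\frac{\omega(\delta)}{4\sqrt m}.$$

The properties of a modulus give

$$w\ge cw_n,\qquad nw^2\ge c,\qquad w\sqrt m\le\tfrac12.\tag{4.1}$$

When $x_t$ is announced, we choose a unit vector $a_t\in\mathcal H'$ orthogonal to $s^1,\dots,s^t$ and to $a_1,\dots,a_{t-1}$. At the end we put $s^*:=\delta\sum_{t\le N}a_t$, so that $\|s^*\|\le\frac12$.

The next lemma lets us postpone the choice of the optimal values until the run is over.

**Lemma 4.1.** *There is a rule for assigning the values $T_ix_t$ during the run with the following property. For every $u^*\in[0,w]^m$ chosen afterwards, these values extend to demiclosed cutters $T_1,\dots,T_m$ that satisfy* (E) *and*

$$\{(u^*,s^*)\}\times\mathcal H''\subset\mathrm{Fix}(T_i)\subset\{x:u_i\ge u_i^*\}.\tag{4.2}$$

*If $\omega\equiv2$, there is such a rule for which every $T_i$ is the average of two metric projections.*

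*Proof.* Fix $i$, and put $\mu:=\delta/(2w)$ and

$$K_t:=\{x:\ u_i\ge0,\ \ \langle a_k,s\rangle\ge\mu(2w-u_i)\text{ for }k\le t\}.$$

We answer $T_ix_t:=\mathrm{proj}_{K_t}x_t$. After the run, let $Q:=K_N\cap\{u_i\ge u_i^*\}$, and define $T_i:=\mathrm{proj}_Q$ at all other points. The set $Q$ satisfies both inclusions in (4.2). We claim that, with $r:=\|x-T_ix\|$,

$$\mathrm{dist}(x,Q)\le\max\big\{2r,\ 4w\min\{1,r/\delta\}\big\},\qquad\forall x\in\mathcal H.\tag{4.3}$$

Only the case $x=x_t$ needs proof. Put $p:=T_ix_t$, and let $e_i$ be the $i$-th unit vector of $\mathbb R^m$. The vector $p-x_t$ is a nonnegative combination of $e_i$ and the vectors $\mu e_i+a_k$, $k\le t$. So the $u_i$-coordinate of $p$ is at least $\max\{u_i^t,0\}$, and $p$ is orthogonal to every $a_k$ with $k>t$.

If that coordinate is at least $2w$, then $p\in Q$ and (4.3) holds. Otherwise, raising it to $2w$ gives a point of $Q$. With $\gamma:=2w-u_i^t>0$, we obtain

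$$\mathrm{dist}(x_t,Q)\le r+2w\quad\text{and}\quad\mathrm{dist}(x_t,Q)^2\le r^2+\gamma^2.$$

Since $\langle a_t,s^t\rangle=0$, the point $x_t$ violates the $t$-th inequality by $\mu\gamma$. Hence $\mu\gamma\le r\sqrt{1+\mu^2}$, and the squared distance is at most $r^2(2+\mu^{-2})$. The distance is thus bounded both by $\max\{2r,4w\}$ and by $\max\{2r,2r/\mu\}$. This proves (4.3).

By (4.3) and the inclusions $Q\subset K_t$, we have $\mathrm{Fix}(T_i)=Q$. Each value of $T_i$ is a projection onto a closed convex set containing $Q$, so $T_i$ is a cutter. It is demiclosed by (4.3) and weak lower semicontinuity of $\mathrm{dist}(\cdot,Q)$. Finally, $\mathrm{dist}(x,Q)\le2$ on $B$, and for all $t>0$,

$$\omega(t)\ge\min\{2t,2\},\qquad\omega(t)\ge\omega(\delta)\min\{1,t/\delta\}\ge4w\min\{1,t/\delta\}.$$

Thus (4.3) implies (E).

Now let $\omega\equiv2$, so that (E) follows from (4.2). Consider the half-spaces

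$$H_1:=\{\langle a_1,s\rangle\ge\delta\},\qquad H_k:=\{\langle a_k-a_{k-1},s\rangle\ge0\}\quad(2\le k\le N).$$

We answer $T_ix_t:=x_t+\frac12\sum_{k\le t}(\mathrm{proj}_{H_k}x_t-x_t)$. After the run, put

$$H_{N+1}:=\{u_i\ge u_i^*+\beta(\langle a_N,s\rangle-\delta)\}.$$

Since $a_N$ is orthogonal to every $s^t$, we can choose $\beta>0$ so large that $H_{N+1}$ contains all called points. Then $x_t\in H_k$ whenever $t<k\le N+1$.

Let $Q_1$ and $Q_2$ be the intersections of the $H_k$ with odd and with even $k$, respectively. Within each group the normals are orthogonal. Hence

$$T_i:=\tfrac12\big(\mathrm{proj}_{Q_1}+\mathrm{proj}_{Q_2}\big)=I+\tfrac12\sum_{k=1}^{N+1}(\mathrm{proj}_{H_k}-I),$$

which agrees with the answers. The set $Q_1\cap Q_2$ contains $(u^*,s^*,z)$ for every $z$. On this set $\langle a_N,s\rangle\ge\delta$, and so $u_i\ge u_i^*$. The operator $T_i$ is firmly nonexpansive with fixed point set $Q_1\cap Q_2$. It is therefore a demiclosed cutter satisfying (4.2). □

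**Theorem 4.1.** *Let $1\le L\le n$ and let $\omega$ be a modulus. For every $(n,L)$-method there is an instance of Problem 2.1 on $\ell_2$, with $A_i=I$ and demiclosed cutters, that satisfies Assumption 2.1 and* (E) *for every $i$, and on which every returned point has*

$$\mathrm{err}(x)\ge c\rho(n,L).$$

*If $\omega\equiv2$, every $T_i$ can be taken to be the average of two metric projections.*

*Proof.* Put $d:=m-1$ and $\theta:=(u_1,\dots,u_d)$. We take the operators from Lemma 4.1 and use the objectives

$$f_i(x):=u_i\quad(i\le d),\qquad f_m(x):=\max\{u_m,\ \varphi(\theta,z)\},$$

where $\varphi$ is convex and $1$-Lipschitz. Suppose that after the run we choose $u^*=(\theta^*,u_m^*)$ and $z^*$ with

$$u^*\in[0,w]^m,\qquad\|z^*\|\le\tfrac12,\qquad\varphi(\theta^*,z^*)\le u_m^*.\tag{4.4}$$

By (4.1) and (4.2), we then have $f_i^*=u_i^*$ for all $i$, and $(u^*,s^*,z^*)\in\Gamma\cap B$. We give one choice of $\varphi$ for each term of (1.2). Using the choice that corresponds to the larger term proves the theorem.

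*The first term.* Let $\varphi(\theta,z):=w-\frac1d\sum_{i\le d}\theta_i$. By a comparison of volumes, some $\theta^*\in[0,w]^d$ has sup-norm distance at least $w/(4L^{1/d})$ from the $\theta$-components of all returned points. With $u_m^*:=\varphi(\theta^*,0)$ and $z^*:=0$, condition (4.4) holds.

A point with error $\varepsilon$ satisfies

$$\theta_i-\theta_i^*\le\varepsilon\quad(i\le d),\qquad\sum_{i\le d}(\theta_i^*-\theta_i)\le d\varepsilon.$$

These inequalities imply $\|\theta-\theta^*\|_\infty\le2d\varepsilon$. Hence every returned point has error at least $w/(8dL^{1/d})\ge cw_nL^{-1/(m-1)}$.

*The second term.* Put

$$k:=\big\lceil(2nw^2)^{1/(d+4)}\big\rceil,\qquad\Theta:=\Big\{\frac wk,\frac{2w}k,\dots,w\Big\}^d,\qquad\Delta:=\frac w{4dk^2}.$$

Consider the paraboloid $\psi$ and its tangent planes $\psi_p$ at the points $p\in\Theta$:

$$\psi(\theta):=\frac w2+\frac{\|\theta-w\mathbf 1\|^2}{4dw},\qquad\psi_p(\theta):=\psi(\theta)-\frac{\|\theta-p\|^2}{4dw}.$$

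Each $\psi_p$ is affine, with partial derivatives in $[-\frac1{2d},0]$. Moreover,

$$\psi_p(p')\le\psi(p')-\Delta\qquad\text{for distinct }p,p'\in\Theta.\tag{4.5}$$

When $x_t$ is announced, choose $p_t\in\Theta$ maximizing $\psi_p(\theta^t)$. Choose also a unit vector $b_t\in\mathcal H''$ orthogonal to $z^1,\dots,z^t$ and to $b_1,\dots,b_{t-1}$. Define

$$\varphi_t(\theta,z):=\max_{j\le t}\Big\{\psi_{p_j}(\theta)+\tfrac12\langle b_j,z\rangle\Big\},$$

and answer with the value and a subgradient of $\max\{u_m,\varphi_t\}$ at $x_t$. At the end, put $\varphi:=\varphi_N$. This function is convex and $1$-Lipschitz.

At $x_t$, a piece with $j>t$ has the value $\psi_{p_j}(\theta^t)$, which is at most the value $\psi_{p_t}(\theta^t)$ of the $t$-th piece. So $\varphi\ge\varphi_t$ everywhere, with equality at $x_t$. All answers are therefore valid for the final function $f_m$.

Since $\Theta$ has $k^d$ elements, there is $\theta^*\in\Theta$ for which $J:=\{t:p_t=\theta^*\}$ has at most $2n/k^d$ elements. Put

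$$z^*:=-2\Delta\sum_{t\in J}b_t,\qquad u_m^*:=\psi(\theta^*)-\Delta\in\Big[\frac w4,\frac{3w}4\Big].$$

By the choice of $k$,

$$\|z^*\|\le\frac{w\sqrt{2n}}{2d\,k^{(d+4)/2}}\le\frac12.$$

At $(\theta^*,z^*)$, the pieces with index in $J$ equal $u_m^*$, and the others are at most $u_m^*$ by (4.5). Thus (4.4) holds.

Finally, let $\varepsilon:=\mathrm{err}(x_t)$ for any $t\le N$. Then $\theta^t\le\theta^*+\varepsilon\mathbf 1$, and therefore

$$u_m^*+\varepsilon\ge f_m(x_t)\ge\psi_{p_t}(\theta^t)\ge\psi_{\theta^*}(\theta^t)\ge\psi(\theta^*)-\frac\varepsilon2=u_m^*+\Delta-\frac\varepsilon2 .$$

So $\varepsilon\ge2\Delta/3$. By (4.1), $k\le C(nw^2)^{1/(d+4)}$, which gives

$$\Delta\ge c\,w^{\frac d{d+4}}n^{-\frac2{d+4}}\ge c\,w_n^{\frac{m-1}{m+3}}n^{-\frac2{m+3}}.$$

The returned points are among the $x_t$, so the proof is complete. □

For a single returned point, the same results cover different moduli. They show that one of the problems may be arbitrarily irregular at no cost.

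**Corollary 4.1.** *Under Assumption 2.1, suppose that the $i$-th problem satisfies* (E) *with a known modulus $\omega_i$. Then the optimal dimension-free worst-case error of $(n,1)$-methods is, up to factors depending only on $m$, the second largest of the numbers $\omega_1(n^{-1/2}),\dots,\omega_m(n^{-1/2})$, counted with multiplicity.*

*Proof.* Order the problems so that these numbers are nondecreasing. For the upper bound, return $0$ if $n<m$. Otherwise apply Lemma 3.4(ii) with $q=\lfloor n/m\rfloor$ and the modulus $\max_{i<m}\omega_i$. For the lower bound, put $f_i=0$ and $T_i=I$ for $i\le m-2$, and apply Theorem 4.1 to the last two problems with the modulus $\min\{\omega_{m-1},\omega_m\}$. □

## 5. CONCLUSION

For Lipschitz objectives and a common solution in a known ball, formula (1.2) gives the optimal deterministic rates for linked hierarchical problems over fixed point sets of cutters. With no error bound, passing from one problem to two changes the best-iterate rate from $n^{-1/2}$ to $n^{-2/5}$, and it leaves no uniform rate for a single returned point. Assumption 3.4 of [14] restores the rate $n^{-1/2}$.

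The bounds count oracle calls only, and the worst-case examples use a number of dimensions that grows with $n$. Randomized methods, fixed dimension, and lists with $L>1$ under unequal moduli are not treated here.
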